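# Grid search has the optimal accuracy exponent for Gaussian multi-kernel SVMs, assuming SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-kernel regularization scheme of Wu, Ying and Zhou is considered for Gaussian kernels with a fixed number $p$ of widths, each ranging over a fixed compact interval. A minimizer is known to exist. We determine how the worst-case cost of solving the scheme depends on the accuracy $\varepsilon$ when the dimension of the data is part of the input. For every activating loss, a grid of $O((m/\sqrt\varepsilon)^p)$ kernels suffices for a sample of size $m$. For the hinge loss, no algorithm improves the exponent $p/2$, even with an arbitrary polynomial factor in the input length, unless the strong exponential time hypothesis (SETH) fails. With $\varepsilon$ written in binary, the problem is NP-hard already for one width. Without any complexity assumption, we construct samples whose $\varepsilon$-minimizers form at least $\varepsilon^{-\gamma}$ connected components, for any $\gamma<p/2$. For the least-square loss, in contrast, the cost is polynomial in $\log(1/\varepsilon)$.

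*Keywords:* Multi-kernel regularization scheme; Support vector machine; Gaussian kernel; Grid search; Fine-grained complexity

## 1. Introduction

We study the cost of computing the multi-kernel regularized classifiers introduced by Wu, Ying and Zhou [20]. These classifiers come from minimizing a penalized empirical error over both a function and a kernel.

Fix an integer $p\ge1$ and rational numbers $0<\sigma_-<\sigma_+$, and let $\Sigma=[\sigma_-,\sigma_+]^p$. The coordinates of $\mathbb R^d$ are divided into $p$ groups, so that $x=(x^1,\dots,x^p)$. For $\sigma\in\Sigma$, let $\mathcal H_\sigma$ be the reproducing kernel Hilbert space of

$$K_\sigma(x,x')=\exp\Big\{-\sum_{a=1}^p\frac{|x^a-x'^a|^2}{2\sigma_a^2}\Big\}.$$

The case $p=1$ is Example 1 of [20]. Kernels with several widths were used in [3].

Following [20], we call $\phi:\mathbb R\to\mathbb R_+$ an *activating loss* when it is convex, has a negative derivative at $0$ and has infimum $0$. Our two examples are the hinge loss $(1-u)_+$ of the support vector machine (SVM) and the least-square loss $(1-u)^2$.

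**Definition 1.** For a sample $\{(x_i,y_i)\}_{i=1}^m\subset\mathbb R^d\times\{\pm1\}$ and $\lambda>0$, put

$$G(\sigma)=\min_{f\in\mathcal H_\sigma}\Big\{\frac1m\sum_{i=1}^m\phi(y_if(x_i))+\lambda\|f\|_\sigma^2\Big\},\qquad G^*=\min_{\sigma\in\Sigma}G(\sigma).\tag{1.1}$$

A point $\sigma\in\Sigma$ is an *$\varepsilon$-minimizer* if $G(\sigma)\le G^*+\varepsilon$.

Both minima are attained by [20, Theorem 1]. That theorem is presented there as the step preceding a search for efficient algorithms. Our purpose is to find how efficient such algorithms can be.

An input consists of a rational sample, the grouping of its coordinates, and rational numbers $\lambda>0$ and $0<\varepsilon<1$. Its binary length is denoted by $L$. The dimension $d$ is part of the input, while $p$ and $\Sigma$ are fixed. Algorithms are deterministic. The *strong exponential time hypothesis* [8] asserts that there is no $\eta>0$ such that, for every $k$, satisfiability of $k$-CNF formulas in $\nu$ variables can be decided in time $O(2^{(1-\eta)\nu})$.

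Our main result, proved in Section 5, is the following lower bound.

**Theorem 1.** *Let $\phi$ be the hinge loss. Consider the problem of finding an $\varepsilon$-minimizer, or that of computing $G^*$ within $\varepsilon$.*

(a) *Both problems are NP-hard.*

(b) *If SETH holds, neither problem can be solved in time $O(L^C\varepsilon^{-\gamma})$ for any constants $C$ and $\gamma<p/2$.*

*These statements remain true for $\lambda=1/m$ and points in $\{0,\pm\kappa\}^d$, with a rational constant $\kappa$ depending only on $\Sigma$ and, in* (b), *on $\gamma$.*

The same construction gives an unconditional statement about the shape of $G$.

**Theorem 2.** *Let $\phi$ be the hinge loss and $0<\gamma<p/2$. There is $c>0$ such that, for infinitely many $m$, some sample of size $m$ and some $0<\varepsilon\le\exp(-m^c)$ have the following property with $\lambda=1/m$. The set of $\varepsilon$-minimizers has at least $\varepsilon^{-\gamma}$ connected components that contain a local minimizer of $G$.*

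The exponent $p/2$ is attained by a grid that does not depend on the data.

**Theorem 3.** (a) *For every $m$ and $0<\varepsilon<1$ there is a geometric grid in $\Sigma$ of at most $(C_\Sigma m/\sqrt\varepsilon)^p$ points with the following property. For every activating loss, every $\lambda>0$ and every sample of size $m$, some grid point satisfies $G(\sigma)\le(1+\varepsilon)G^*$.*

(b) *For the hinge loss, an $\varepsilon$-minimizer can be found in time $L^{O(1)}\varepsilon^{-p/2}$.*

(c) *For the least-square loss, an $\varepsilon$-minimizer can be found in time $L^{O(1)}$.*

Thus the two main losses of [20], which share one error analysis, behave very differently in computation.

Let us compare these results with earlier work. Optimization over the convex hull of finitely many kernels is a convex problem [11]. For Gaussian widths convexity is lost, and Li and Ruan [12] exhibit several local minimizers for a related population least-square objective. Backurs, Indyk and Schmidt [1] show under SETH that high-accuracy training with one fixed Gaussian kernel needs nearly quadratic time in $m$.

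The closest work concerns solution paths. Gärtner, Jaggi and Maria [5] prove that the SVM path in the regularization parameter can have exponentially many pieces. Approximate paths have worst-case size of order $\varepsilon^{-1/2}$ for concavely parameterized problems [7]; see also [15]. Paths in a kernel parameter are tracked with $O(1/\varepsilon)$ solutions in [6]. Lower bounds on the size of a path do not restrict an algorithm that reads the data and seeks only the best parameter. Theorem 1 applies to every such algorithm, and we know of no earlier determination of the accuracy exponent for (1.1).

Our results have a precedent in quadratic programming. One negative eigenvalue makes that problem NP-hard [16], and $p$ negative eigenvalues allow an approximation scheme with exponent $p/2$ [19]. There the coefficients can be chosen freely. In (1.1) only points and labels can be chosen, and all entries of the kernel matrix move with $\sigma$. Sections 3 and 4 overcome these restrictions with an arbitrarily small loss in the exponent.

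## 2. Optimization by grid search

For the hinge loss, the dual problem (see [20, Section 2]) is

$$G(\sigma)=\max_{\alpha\in[0,1]^m}\Big\{\frac1m\sum_i\alpha_i-\frac1{4\lambda m^2}\sum_{i,j}\alpha_i\alpha_jy_iy_jK_\sigma(x_i,x_j)\Big\}.\tag{2.1}$$

Changing each kernel entry by at most $\eta$ changes this maximum by at most $\eta/(4\lambda)$. We may therefore round the entries, add a small multiple of the identity to keep the matrix positive semidefinite, and solve a convex quadratic program [10]. This computes $G(\sigma)$ within $\varepsilon$ in polynomial time. The entries are $1$-Lipschitz in each $\log\sigma_a$, so $\sigma$ can also be rounded to polynomially many bits. The same remarks apply to the least-square loss, for which

$$G(\sigma)=\lambda\,y^T\big([K_\sigma(x_i,x_j)]+m\lambda\,\mathrm{Id}\big)^{-1}y.\tag{2.2}$$

Write $\sigma_a=e^{s_a}$ and let $K(s)$ be the kernel matrix, an entire function of $s\in\mathbb C^p$. The next estimate does not depend on the position of the points.

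**Proposition 1.** *There is $c>0$, depending only on $p$, such that for $s\in\mathbb R^p$, $\zeta\in\mathbb C^p$ with $\max_a|\zeta_a|\le c/m$, and $\alpha,\beta\in\mathbb C^m$,*

$$|\beta^*(K(s+\zeta)-K(s))\alpha|\le\tfrac12(\alpha^*K(s)\alpha)^{1/2}(\beta^*K(s)\beta)^{1/2}.$$

It is proved in the Appendix. Suppose that $\mu\ge0$ and $W=K(s)+\mu\,\mathrm{Id}$ is positive definite. Then $K(s+\zeta)+\mu\,\mathrm{Id}=W^{1/2}(\mathrm{Id}+E)W^{1/2}$ with $\|E\|\le1/2$. Hence, for real $v$, the function $N(\cdot)=v^T(K(\cdot)+\mu\,\mathrm{Id})^{-1}v$ is holomorphic on this polydisc and

$$|N(s+\zeta)|\le2N(s).\tag{2.3}$$

**Proof of Theorem 3.** (a) Let $(s^*,f^*)$ solve (1.1), and let $\mathcal E$ be the empirical error of $f^*$. Let $v$ list the values of $f^*$ at the distinct sample points, and form $N$ from these points with $\mu=0$. Their Gaussian matrix is positive definite, and $N(s)$ is the least squared norm of an interpolant of $v$. So

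$$G(e^s)\le\mathcal E+\lambda N(s),$$

with equality at $s^*$. It follows that $s^*$ minimizes $N$ on $[\log\sigma_-,\log\sigma_+]^p$.

In each coordinate take equally spaced points, including both endpoints, at distance at most $c\sqrt\varepsilon/(2m)$. Let $s$ be a grid point nearest to $s^*$. For each $a$, either $s_a^*$ is an endpoint and $s_a=s_a^*$, or $\partial_aN(s^*)=0$. Therefore

$$\psi(\zeta)=N(s^*+\zeta(s-s^*))-N(s^*)$$

satisfies $\psi(0)=\psi'(0)=0$. By (2.3), it is holomorphic and bounded by $3N(s^*)$ for $|\zeta|\le2/\sqrt\varepsilon$. The Schwarz lemma gives $|\psi(1)|\le\frac34\varepsilon N(s^*)$. Since $\lambda N(s^*)\le G^*$, this proves (a).

(b) We have $G^*\le1$. Apply (a) with $\varepsilon/2$ and evaluate $G$ approximately at the rounded grid points.

(c) By (2.2) and (2.3), $G(e^s)$ is holomorphic and bounded by $2$ on the polydisc of radius $c/m$ about each real point. Divide the parameter box into $O(m^p)$ cubes of side at most $c/(2m)$. On each cube, tensor Chebyshev interpolation of degree $k$ in each variable has error $O(2^{-k})$. So $O(m^p\log^p(2/\varepsilon))$ approximate values of $G$ give rational polynomials approximating it within $\varepsilon/4$. A polynomial in a fixed number of variables can be minimized on a box within $\varepsilon/4$ in polynomial time, by bisection and the decision procedure of [17]. □

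## 3. Lower bounds: a general framework

In this section we show that, by adding sample points, one can prescribe the linear and constant terms of the dual problem as functions of $\sigma$.

From now on $\phi$ is the hinge loss, $\lambda=1/m$, and all sample points are $\kappa$ times integer vectors. We suppress the factor $\kappa$ and use the variables $t_a=\exp(-\kappa^2/(2\sigma_a^2))$. Each ranges over a compact interval $I\subset(0,1)$, and the kernel becomes $K(x,x')=\prod_at_a^{|x^a-x'^a|^2}$. We write $K_x=K(x,\cdot)$. By (2.1),

$$S(t):=\frac m2G(\sigma)=\max_{\alpha\in[0,1/2]^m}\Big\{\sum_i\alpha_i-\frac12\Big\|\sum_i\alpha_iy_iK_{x_i}\Big\|^2\Big\}.\tag{3.1}$$

Fix an even integer $r\ge2$ and a rational number $t_0$ in the interior of $I$, with denominator $Q$. Put

$$t_*=(t_0,\dots,t_0),\qquad\Delta(t)=\sum_a(t_a-t_0)^r.$$

The integer $n$ is a large size parameter, on which implied constants do not depend.

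### 3.1. Integer polynomials

For a polynomial $P$, let $\|P\|_1$ be the sum of the absolute values of its coefficients. An integer polynomial is a sum of $\|P\|_1$ *signed monomials* $\pm t^l$, where $l$ is a multi-index.

**Definition 2.** A function on $I^p$, depending on $n$, is *regular* if its $C^r$ norm is $n^{O(1)}$ and its derivatives of order less than $r$ at $t_*$ can be computed to $k$ bits in time polynomial in $n$ and $k$. For a family of functions these bounds are required to be uniform.

**Lemma 1.** *Let $F$ be regular, with derivatives of order less than $r$ at $t_*$ bounded by $B_0\ge1$. One can compute in polynomial time an integer polynomial $P$ of degree $O(n^2)$ such that $\|P\|_1\le B_0n^{C}$, where $C$ depends only on $p,r,t_0$, and*

$$|P(t)-F(t)|\le n^{O(1)}\big(2^{-n^2}+\Delta(t)\big)\qquad\forall t\in I^p.$$

**Proof.** For a real number $u$, the greedy expansion in powers of $t_0$ gives an integer polynomial $P_u$ in one variable, of degree $O(n^2)$, with $|P_u(t_0)-u|\le2^{-n^2}$. Its constant term is $\lfloor u\rfloor$ and its other coefficients lie in $[0,1/t_0]$.

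The variables $w_a=Q(t_a-t_0)$ are integer polynomials in $t$. Start with $P=0$ and visit the multi-indices $\mu$ with $|\mu|<r$ in order of non-decreasing $|\mu|$. At step $\mu$, let $u$ approximate within $2^{-n^2}$ the Taylor coefficient of $w^\mu$ in $F-P$, and add $w^\mu P_u(t_1)$ to $P$. This makes that coefficient $O(2^{-n^2})$. The only other coefficients affected have larger total degree.

At each step $|u|\le O(B_0)+O(n^{2r})\|P\|_1$, and the number of steps is bounded. This gives the bound on $\|P\|_1$. Since $F$ is regular, it also shows that $P$ has $C^r$ norm $n^{O(1)}$. Taylor's formula for $F-P$ completes the proof. □

### 3.2. Simulation of quadratic programs

**Proposition 2.** *Let $M\le n^{O(1)}$. Let $X_1,\dots,X_M$ and $U_1,\dots,U_M$ be vectors of bounded length, with entries in $\{0,\pm1\}$, supported in the first group of coordinates and satisfying $\langle U_i,X_j\rangle=\delta_{ij}$. For regular functions $h,q_1,\dots,q_M$, put*

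$$T(t)=\max_{\alpha\in[0,1]^M}\Big\{h(t)+\sum_iq_i(t)\alpha_i-\frac12\Big\|\sum_i\alpha_iK_{X_i}\Big\|^2\Big\}.\tag{3.2}$$

*For large $n$ one can construct in polynomial time a sample with entries in $\{0,\pm1\}$ and a rational number $\theta$ such that, for a constant $c>0$ and all $t\in I^p$,*

$$S(t)\ge\theta+T(t)-e^{-cn^2},\tag{3.3}$$

$$S(t)\le\theta+T(t)+e^{-cn^2}+n^{O(1)}\Delta(t)\qquad\text{if }t_1\le t_0^{3/4}.\tag{3.4}$$

**Proof.** A *fresh* vector will mean a $0/1$ vector supported on newly added coordinates.

*Step 1: the linear terms.* Put two copies of each $(X_i,+1)$ in the sample. Their two multipliers in (3.1) act as a single variable $\alpha_i\in[0,1]$. Let

$$\omega_i(t)=\tfrac12t_1^{|U_i|^2+|X_i|^2}(t_1^{-2}-t_1^2),\qquad D=\lceil C_0\log n\rceil,$$

with $C_0$ chosen below. Apply Lemma 1 to the regular function $t_1^{-D}(1-q_i)/\omega_i$. It gives a polynomial $P_i$ with $\|P_i\|_1\le n^{C_1}D^rt_0^{-D}$, where $C_1$ does not depend on $C_0$.

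For each signed monomial $y\,t^l$ of $P_i$, take a fresh vector $V$ with $D+l_1$ ones in the first group and $l_a$ ones in each group $a\ge2$. Add the labeled points $(V+U_i,y)$ and $(V-U_i,-y)$. We call all these points *sources*. Their number $\nu$ is at most $2Mn^{C_1}D^rt_0^{-D}$, so we can fix $C_0$ such that for large $n$

$$\frac\nu2t_0^{3D/2}+Mt_0^{3D/4}\le\frac12.\tag{3.5}$$

Let $f_0=\frac12\sum yK_x$, the sum being over all sources $(x,y)$. The pair just described contributes

$$\frac y2\,t^lt_1^D\big(t_1^{|U_i-X_j|^2}-t_1^{|U_i+X_j|^2}\big)=\delta_{ij}\,y\,t^lt_1^D\omega_i$$

to $f_0(X_j)$. Hence $f_0(X_i)=t_1^D\omega_iP_i$, and

$$|1-f_0(X_i)-q_i|\le n^{O(1)}(2^{-n^2}+\Delta).\tag{3.6}$$

Let $S_1$ be the maximum in (3.1) for the points introduced so far. Setting every source multiplier equal to $1/2$ gives

$$S_1\ge S_0:=\frac\nu2-\frac12\|f_0\|^2+\max_{\alpha\in[0,1]^M}\Big\{\sum_i(1-f_0(X_i))\alpha_i-\frac12\Big\|\sum_i\alpha_iK_{X_i}\Big\|^2\Big\}.$$

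We claim that equality holds when $t_1\le t_0^{3/4}$. Let $\alpha$ attain the last maximum and put $f=f_0+\sum_i\alpha_iK_{X_i}$. The derivative of the dual objective in the multiplier of a source $(x,y)$ is $1-yf(x)$. The source itself contributes $1/2$ to $yf(x)$, and its partner contributes a negative amount. Every other source contributes at most $t_1^{2D}/2$, and every $X_i$ at most $t_1^D$. By (3.5), $yf(x)\le1$. So the optimality conditions of the concave program hold with all source multipliers at their upper bound, and $S_1=S_0$.

*Step 2: the constant term.* The function $4\|f_0\|^2$ is an explicit integer polynomial in $t$ whose degree and coefficient sum are $n^{O(1)}$. Lemma 1 therefore applies to $4h+2\|f_0\|^2$ and gives a polynomial $P_0$. By (3.6), for a sufficiently large integer constant $C_2$,

$$\big|S_0+\tfrac14P_0-\tfrac\nu2-T\big|\le n^{C_2}(2^{-n^2}+\Delta).\tag{3.7}$$

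Let $P=P_0+4n^{C_2}Q^r\Delta$, again an integer polynomial. For each non-constant signed monomial $y\,t^l$ of $P$, take a fresh vector $V$ with $n^2$ ones in the first group, and a fresh vector $V'$ with $l_a$ ones in group $a$. Add the points $(V,+1)$ and $(V+V',-y)$. For this pair alone, the maximum in (3.1) is attained at $(1/2,1/2)$ and equals $\frac34+\frac14y\,t^l$.

Each kernel entry between such a pair and another sample point is at most $t_1^{n^2}$. Replacing these entries by zero changes (3.1) by at most $m^2t_1^{n^2}$. If $\nu'$ pairs were added, we obtain

$$\big|S-S_1-\tfrac34\nu'-\tfrac14(P-P(0))\big|\le m^2t_1^{n^2}.$$

Take $\theta=\nu/2+3\nu'/4-P(0)/4$, and note that $m\le n^{O(1)}$. The term $n^{C_2}Q^r\Delta$ in $P/4$ dominates the error $n^{C_2}\Delta$ in (3.7). So $S_1\ge S_0$ gives (3.3), and the equality $S_1=S_0$ gives (3.4). □

## 4. Encoding a formula in a Gaussian Gram matrix

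Proposition 2 gives no control over the quadratic term of (3.2). We now choose points for which this term has a useful structure at every $t$ simultaneously.

Fix a rational $0<\delta<1$. For a positive integer $R$ and $0<u<1$, let

$$A(u)=u^{10R+4}(1-u^{4R}),\qquad B(u)=1-u^{8R+2}.$$

Then $B/A>(1+u^{4R})u^{-10R-4}>2$. Hence the equation

$$g+1/g=B/A\tag{4.1}$$

defines a smooth algebraic function $g$ with values in $(0,1)$. Since $B/A\to2+1/(2R)$ as $u\to1$, we can choose $R$ large, and then a rational $\kappa$ small, so that $g\ge2^{-\delta}$ on $I$. Below, $A$, $B$ and $g$ are evaluated at $t_1$. Choose an even $r$ with $\delta r>3+6\delta$, and put

$$H=2^{-\lceil\delta n\rceil},\qquad\tau=H^32^{-n},\qquad N=n^2.$$

Call a CNF formula *$b$-sparse* if each clause has at most $b$ literals and each variable occurs in at most $b$ clauses. We fix $b$ and consider such a formula in $pn$ variables, indexed by $(a,k)$ with $a\le p$ and $k\le n$. The constants $R,\kappa,r$ do not depend on $b$.

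### 4.1. Reading an assignment from the parameters

We use repeated folding, a device familiar from [2,21]. Let $o_k=H2^{-k}$ for $k\le n$ and $o_k=0$ for $k>n$. Define

$$w_1(\xi)=\xi,\qquad w_{k+1}(\xi)=|w_k(\xi)|-o_k.$$

These functions are continuous, and $|w_k(\xi)|\le1$ when $|\xi|\le1$.

**Lemma 2.** *For every $\chi\in\{\pm1\}^n$ there is $\xi_\chi$ with $|\xi_\chi|<H$ such that $\chi_kw_k(\xi_\chi)\ge o_n$ for $k\le n$, and $w_k(\xi_\chi)=0$ for $k>n$.*

**Proof.** Define numbers backwards by $w_{n+1}=0$ and $w_k=\chi_k(w_{k+1}+o_k)$. Downward induction gives $o_n\le\chi_kw_k\le2o_k-o_n$ for $k\le n$. In particular $|w_k|-o_k=w_{k+1}$. Take $\xi_\chi=w_1$. □

### 4.2. The points

Introduce *literal nodes* $(a,k,\pm)$ for $a\le p$ and $k\le N$, and one *clause node* $j$ for each clause. For $k\le n$, the nodes $(a,k,+)$ and $(a,k,-)$ stand for the variable $(a,k)$ and its negation. We write $i\in j$ when the literal $i$ belongs to the clause $j$.

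In the first group of coordinates, take the following $0/1$ vectors with pairwise disjoint supports:

- $e_{a,k}$ with $2R$ ones and $e'_{a,k}$ with $R$ ones, for $a\le p$ and $0\le k\le N$;
- unit vectors $u_i$ and $u_i'$ for every node $i$.

For a literal node $i=(a,k,\pm)$ and a clause node $j$, set

$$v_i=e_{a,k}\mp e_{a,k-1}+u_i,\qquad c_i=e'_{a,k}\pm e'_{a,k-1}+u_i',$$

$$v_j=u_j+\sum_{i\in j}u_i,\qquad c_j=u_j'.$$

The points $X$ of Proposition 2 are $c_i+v_i$ and $c_i$, for all nodes $i$. Let $U_i=u_i-\sum_{j\ni i}u_j$, where the sum is empty for a clause node. Then $\langle U_i,v_{i'}\rangle=\langle u_i',c_{i'}\rangle=\delta_{ii'}$, while $\langle U_i,c_{i'}\rangle=\langle u_i',v_{i'}\rangle=0$. So $U_i$ and $u_i'-U_i$ are the required dual vectors of $c_i+v_i$ and $c_i$. All lengths are bounded because the formula is $b$-sparse.

Put $\ell_i=K_{c_i+v_i}-t_1^{|v_i|^2}K_{c_i}$. The vectors $c$ and $v$ use disjoint coordinates, so the reproducing property gives

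$$\langle\ell_i,K_{c_{i'}}\rangle=0,\qquad\Gamma_{ii'}:=\langle\ell_i,\ell_{i'}\rangle=t_1^{|c_i-c_{i'}|^2+|v_i|^2+|v_{i'}|^2}\big(t_1^{-2\langle v_i,v_{i'}\rangle}-1\big).\tag{4.2}$$

**Lemma 3.** *The following hold for all $t\in I^p$.*

(a) *For a literal node $i$, $\Gamma_{ii}=B$. The entry between either node $(a,k,\cdot)$ and $(a,k+1,\pm)$ equals $\mp A$. All other entries between literal nodes vanish.*

(b) *For a clause node $j$, $\Gamma_{jj}\le1$. For a literal node $i$, we have $\Gamma_{ji}=0$ if $i\notin j$, and $\Gamma_{ji}\ge\gamma_0$ if $i\in j$, with a constant $\gamma_0>0$.*

**Proof.** For literal nodes $|v_i|^2=4R+1$, which gives the diagonal. For $i=(a,k,\cdot)$ and $i'=(a,k+1,\pm)$ we have $\langle v_i,v_{i'}\rangle=\mp2R$ and $|c_i-c_{i'}|^2=4R+2\mp2R$. Thus

$$\Gamma_{ii'}=t_1^{12R+4}\big(t_1^{\pm2R}-t_1^{\mp2R}\big)=\mp A.$$

All other pairs of distinct literal nodes, including $(a,k,+)$ and $(a,k,-)$, have orthogonal vectors $v$. Finally, $\langle v_j,v_i\rangle$ is $1$ if $i\in j$ and $0$ otherwise, and the exponents in (4.2) are bounded. □

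The shifts $c_i$ serve to make the positive and negative entries in (a) exactly equal in size.

### 4.3. The quadratic program

Give every node a variable $\alpha_i\in[0,1]$. For fixed $a$, abbreviate $\alpha_k^\pm=\alpha_{(a,k,\pm)}$, $s_k=\alpha_k^++\alpha_k^-$ and $d_k=\alpha_k^+-\alpha_k^-$. Define

$$\Phi^a=\frac Ag\big(d_1-(t_a-t_0)\big)^2+\frac Ag\sum_{k<N}\big(d_{k+1}-gs_k+g^ko_k\big)^2+Ag\,s_N^2+2A\Big(\frac1g-g\Big)\sum_{k\le N}\alpha_k^+\alpha_k^-.$$

With $j,j'$ running over the clause nodes, let

$$\Phi_t(\alpha)=\sum_a\Phi^a+2\sum_j\alpha_j\Big(\sum_{i\in j}\Gamma_{ji}\alpha_i-\tau\Big)+\sum_{j,j'}\Gamma_{jj'}\alpha_j\alpha_{j'},\qquad T(t)=-\frac12\min_\alpha\Phi_t(\alpha).$$

**Lemma 4.** *The function $\Phi_t$ is convex, and $T$ has the form* (3.2) *for the points of Section* 4.2, *with regular coefficients.*

**Proof.** By (4.1), the quadratic part of $\Phi^a$ is

$$B\sum_{k\le N}\big((\alpha_k^+)^2+(\alpha_k^-)^2\big)-2A\sum_{k<N}s_kd_{k+1}.$$

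By Lemma 3, the quadratic part of $\Phi_t$ is therefore $\alpha^T\Gamma\alpha=\|\sum_i\alpha_i\ell_i\|^2$. This proves convexity.

Introduce further variables $\beta_i\in[0,1]$ and put

$$\Psi_t(\alpha,\beta)=\Phi_t(\alpha)+\Big\|\sum_i\big(\beta_i+t_1^{|v_i|^2}\alpha_i-1\big)K_{c_i}\Big\|^2.$$

The choice $\beta_i=1-t_1^{|v_i|^2}\alpha_i$ is feasible, so $T=\max(-\Psi_t/2)$. By the orthogonality in (4.2), the quadratic part of $\Psi_t$ is $\|\sum_i(\alpha_iK_{c_i+v_i}+\beta_iK_{c_i})\|^2$, as required.

The remaining coefficients are sums of polynomially many products of boundedly many factors. Each factor is a bounded explicit rational constant, $t_a-t_0$, a bounded power of $t_1$, $A$, $1/g$, or $g^k$ with $k\le N$. Since $0<g<1$, the $C^r$ norm of $g^k$ is $O(k^r)$. Hence the coefficients are regular. □

For $t\in I^p$, define a feasible vector $\alpha^\circ$ by

$$\alpha^\circ_{(a,k,\pm)}=g^{k-1}\big(\pm w_k(t_a-t_0)\big)_+,\qquad\alpha_j^\circ=0.$$

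Call $t$ *good* if $t_a=t_0+\xi_{\chi^a}$ for all $a$, where $(\chi^1,\dots,\chi^p)$ is a satisfying assignment and $+1$ means true. Call $t$ *bad* if some clause $j$ has $\alpha_i^\circ=0$ for all $i\in j$.

**Proposition 3.** *For large $n$, we have $T\ge-o(\tau^2)$ uniformly on $I^p$, $T\ge\tau^2/3$ at bad points, and $T=0$ at good points.*

**Proof.** At $\alpha^\circ$ we have $d_k=g^{k-1}w_k$ and $s_k=g^{k-1}|w_k|$. So all terms of $\Phi^a$ vanish except $Ag\,s_N^2$. Hence

$$\Phi_t(\alpha^\circ)\le p\,(\max_Ig)^{2N-1}=o(\tau^2),$$

because $N=n^2$. This is the first assertion.

If $t$ is bad because of the clause $j$, raise $\alpha_j$ from $0$ to $\tau$. This changes $\Phi_t$ by $-2\tau^2+\Gamma_{jj}\tau^2\le-\tau^2$, which gives the second assertion.

Let $t$ be good. Then $s_N=0$ by Lemma 2. So every square in every $\Phi^a$ vanishes at $\alpha^\circ$, and $\Phi_t(\alpha^\circ)=0$. The derivative of $\Phi_t$ in $\alpha_k^\pm$ at this point is $2A(1/g-g)\alpha_k^\mp$. It is non-negative, and it is zero when $\alpha_k^\pm>0$. Each clause $j$ contains a true literal, so by Lemmas 2 and 3,

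$$\sum_{i\in j}\Gamma_{ji}\alpha_i^\circ\ge\gamma_0g^no_n\ge\gamma_0H^22^{-n}\ge\tau$$

for large $n$. Thus the derivative in $\alpha_j$ is non-negative too. By convexity, $\alpha^\circ$ is a minimizer, and $T(t)=0$. □

## 5. Lower bounds for the multi-kernel scheme

We first combine the two preceding sections.

**Proposition 4.** *Fix $\delta$ and $b$. From a $b$-sparse formula in $pn$ variables, with $n$ large, one can construct in polynomial time a sample in $\{0,\pm\kappa\}^d\times\{\pm1\}$ and rational numbers $\Theta,\varepsilon$ with*

$$4^n\le1/\varepsilon\le n^{O(1)}2^{2(1+3\delta)n},\tag{5.1}$$

*such that, for $\lambda=1/m$,*

$$G\ge\Theta-\tfrac\varepsilon2\ \text{ on }\Sigma,\qquad G\le\Theta+\tfrac\varepsilon2\ \text{ at good points},\qquad G\ge\Theta+5\varepsilon\ \text{ at bad points}.$$

**Proof.** Apply Proposition 2 to the function $T$ of Lemma 4. For large $n$, each satisfying assignment gives a good point in $I^p$ with $t_1\le t_0^{3/4}$ and $\Delta(t)\le pH^r$. Since $\tau^2\ge2^{-2(1+3\delta)n}/64$, our choice of $r$ gives $n^{O(1)}H^r=o(\tau^2)$.

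By (3.3), (3.4) and Proposition 3, we have $S\ge\theta-o(\tau^2)$ everywhere, $S\le\theta+o(\tau^2)$ at good points, and $S\ge\theta+\tau^2/4$ at bad points. Take $\Theta=2\theta/m$ and $\varepsilon=\tau^2/(10m)$. □

Given $0<\gamma<p/2$, we choose $\delta$ so that

$$\eta:=1-\frac{2\gamma(1+3\delta)}p>0.$$

Then (5.1) gives

$$\varepsilon^{-\gamma}\le n^{O(1)}2^{(1-\eta)pn}.\tag{5.2}$$

### 5.1. Local minimizers

**Proof of Theorem 2.** Take the $2$-sparse formula with one clause "$(a,k)$ or not $(a,k)$" for each variable. All $2^{pn}$ assignments satisfy it. A point is bad exactly when $w_k(t_a-t_0)=0$ for some $a\le p$ and $k\le n$.

By Proposition 4, the compact set $E$ of $\varepsilon$-minimizers contains every good point and no bad point. The vector of signs of these $pn$ functions is therefore locally constant on $E$, and it takes all $2^{pn}$ values. It divides $E$ into $2^{pn}$ nonempty compact, relatively open sets. A minimizer of $G$ on one of these sets is a local minimizer on $\Sigma$, since $G$ is larger outside $E$.

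By (5.2), $2^{pn}\ge\varepsilon^{-\gamma}$ for large $n$. Finally, $n^2\le m\le n^{O(1)}$ and $\varepsilon\le4^{-n}$, so $\varepsilon\le\exp(-m^c)$ for some $c>0$. □

### 5.2. Proof of the main result

We use two known facts. First, satisfiability of $4$-sparse formulas is NP-complete [18]. Second, the sparsification lemma [8,9] states that for every $k$ and $\eta'>0$ there is $b$ with the following property. A $k$-CNF formula in $\nu$ variables can be rewritten, in time $\nu^{O(1)}2^{\eta'\nu}$, as a disjunction of at most $2^{\eta'\nu}$ $b$-sparse formulas in the same variables.

**Proof of Theorem 1.** Given a $b$-sparse formula, add unused variables so that their number is $pn$, and apply Proposition 4. If the formula is satisfiable, a good point exists and $G^*\le\Theta+\varepsilon/2$.

If it is unsatisfiable, every $t$ is bad. To see this, declare $(a,k)$ true when $w_k(t_a-t_0)\ge0$. Every false literal $i$ then has $\alpha_i^\circ=0$, and some clause consists of false literals. Hence $G^*\ge\Theta+5\varepsilon$.

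An estimate of $G^*$ within $2\varepsilon$ distinguishes the two cases. By Section 2, an $\varepsilon$-minimizer gives such an estimate in polynomial time. Since $L=n^{O(1)}$, taking $b=4$ and $\delta=1/2$ proves (a).

For (b) we may assume $\gamma>0$. By (5.2), an algorithm with running time $O(L^C\varepsilon^{-\gamma})$ would decide $b$-sparse formulas in $\nu$ variables in time $\nu^{O(1)}2^{(1-\eta)\nu}$. The degree of the polynomial factor depends on $b$, but $\eta$ does not. The sparsification lemma with $\eta'=\eta/2$ would then decide $k$-CNF formulas in time $O(2^{(1-\eta/3)\nu})$ for every $k$. This contradicts SETH. □

## 6. Extensions

The value $\lambda=1/m$ is not essential. Repeating each point $m^{j-1}$ times, with $\lambda$ unchanged, leaves $G$ unchanged. So Theorems 1 and 2 also hold with $\lambda=m^{-1/j}$ for any fixed positive integer $j$. This includes $\lambda=m^{-1/2}$, the choice in [20, Theorem 2] when the approximation exponent there equals $1$.

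Our lower bounds concern worst-case samples and very small $\varepsilon$, and they do not obstruct the learning rates of [20]. Using an $\varepsilon$-minimizer adds only $\varepsilon$ to the error decomposition in [20, Proposition 5]. For the hinge and least-square losses, Theorem 3 reaches any accuracy $m^{-O(1)}$ in polynomial time.

Two questions are left open. The dimension of our samples grows with $m$, and we do not determine the exponent in a fixed dimension. Also, Proposition 2 uses the linear piece of the hinge loss, so the lower bound does not cover the losses $(1-u)_+^q$ with $q>1$.

## Appendix A

We use the Turán–Nazarov inequality [14]. There is an absolute constant $C_3\ge1$ such that, for $f(u)=\sum_{j=1}^ma_je^{i\omega_ju}$ with real $\omega_j$, an interval $J$ and a subset $E\subset J$ of positive measure,

$$\sup_J|f|\le(C_3|J|/|E|)^{m-1}\sup_E|f|.$$

Growth estimates for exponential sums have been applied to Gaussian kernels in [4]. Multiplicative discretization of kernel widths appears in [13].

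**Proof of Proposition 1.** First let $p=1$. After rescaling, we may assume $s=0$. Only distances matter, so we may also assume that the points lie in $\mathbb R^m$. Let $\rho$ be the standard Gaussian measure on $\mathbb R^m$. For real $\alpha$, put $F(\xi)=\sum_j\alpha_je^{i\xi\cdot x_j}$. We claim that

$$\int e^{|\xi|^2/4}|F|^2\,d\rho\le C_4^m\int|F|^2\,d\rho\tag{A.1}$$

with an absolute constant $C_4\ge1$.

Fix a unit vector $e$. Let $f(u)=F(\sqrt m\,ue)$ and $Z=\int_1^2|f|^2\,du$. The inequality $|f|^2\le2Z$ holds on a subset of $[1,2]$ of measure at least $1/2$. Applying the Turán–Nazarov inequality on $[0,u+2]$ gives $|f(u)|^2\le2Z(2C_3(u+2))^{2m}$ for $u\ge0$. Hence

$$\int_0^\infty|f|^2u^{m-1}e^{-mu^2/4}\,du\le2Z\Big(\sup_{u\ge0}4C_3^2(u+2)^3e^{-u^2/8}\Big)^m\int_0^\infty e^{-u^2/8}\,du.$$

On the other hand, $Z\le e^{2m}\int_0^\infty|f|^2u^{m-1}e^{-mu^2/2}\,du$. Integrating over $e$ proves (A.1).

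For real $\zeta$, the Gaussian Fourier formula gives

$$\alpha^TK(\zeta)\alpha=\int\exp\Big\{m\zeta-\tfrac12(e^{2\zeta}-1)|\xi|^2\Big\}|F|^2\,d\rho.$$

By analytic continuation, this holds for complex $|\zeta|\le1/8$. For such $\zeta$, the exponent has modulus at most $|\zeta|(m+2|\xi|^2)$. We use $|e^w-1|\le e^{|w|}-1$, Hölder's inequality and (A.1) to obtain

$$|\alpha^T(K(\zeta)-K(0))\alpha|\le\big(e^{m|\zeta|}C_4^{8m|\zeta|}-1\big)\,\alpha^TK(0)\alpha.$$

So for any $\eta>0$ there is $c>0$ such that, for $|\zeta|\le c/m$, the real and imaginary parts of $K(\zeta)-K(0)$ lie between $-\eta K(0)$ and $\eta K(0)$ in the semidefinite order.

For general $p$, $K(s)$ is the entrywise product of the $p$ matrices belonging to the groups. If $-W\preceq X\preceq W$ and $-W'\preceq X'\preceq W'$, then $-W\circ W'\preceq X\circ X'\preceq W\circ W'$. This follows from the Schur product theorem and the identity

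$$2(W\circ W'\pm X\circ X')=(W+X)\circ(W'\pm X')+(W-X)\circ(W'\mp X').$$

Write each factor of $K(s+\zeta)$ as its value at $s$ plus the real and imaginary parts of its increment, and expand the product. A term containing $k\ge1$ increments is a power of $i$ times a real symmetric matrix between $-\eta^kK(s)$ and $\eta^kK(s)$. It contributes at most $\eta^k(\alpha^*K(s)\alpha)^{1/2}(\beta^*K(s)\beta)^{1/2}$. Summing gives the asserted inequality with the constant $(1+2\eta)^p-1$, which is at most $1/2$ for small $\eta$. □
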